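# The Optimal Rate for Total Variation Inference with Discrete Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knoblauch and Vomfell (2020) protect models of discrete outcomes against misspecification by minimizing an estimate of the Total Variation Distance (TVD). They show that this estimate concentrates at each fixed parameter value and that its minimizer is consistent. Here, the best possible finite-sample guarantee is determined. For $K$ covariate–outcome pairs, a model of pseudo-dimension $d$ and confidence $1-\delta$, the optimal error is of order

$$
r_n=\min\left\{1,\ \sqrt{\frac1n\left(\frac{K}{\log(e+K/D)}+D\right)}\right\},\qquad D=d+\log\frac1\delta .
$$

First, we construct an estimator that attains this error simultaneously over the whole model, under every data-generating mechanism. It also accommodates unbounded counts. Second, we prove matching lower bounds both for estimating the TVD and for minimizing it. These hold at every sample size, apply to ordinary Probit and logistic regressions, and remain valid for fits outside the model.

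## 1 INTRODUCTION

Models for counts and class labels are rarely correct, and a few atypical observations can dominate a likelihood-based fit. Knoblauch and Vomfell (2020) therefore target the member of the model that is closest to the truth in TVD. Since this distance is unknown, they replace it by a plug-in estimate. Their central result is an exponential concentration inequality for that estimate, from which almost sure convergence and robustness follow. Further regularity conditions give consistency of the minimizer.

That inequality concerns one parameter value and a finite outcome space. It also leaves open whether a different estimator would need less data. For the distance to a single known distribution, a logarithmic saving is possible (Valiant and Valiant, 2011; Jiao et al., 2018). Inference, however, requires the distances to all members of a model, and a sufficiently rich collection of distances determines the truth itself. The question is how much of the saving survives.

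This paper makes three contributions:

1. We construct a TVD estimator whose error is $O(r_n)$ uniformly over any model of pseudo-dimension $d$ (Proposition 1). No smoothness or compactness is needed, the covariate distribution is unknown, and the outcome space may be infinite.
2. We extend the estimator to continuous covariates (Proposition 2) and obtain finite-sample versions of the robustness and consistency guarantees (Corollary 1).
3. We prove a lower bound for every model that contains a suitable local packing (Proposition 3). It shows that $r_n$ is optimal jointly in $n,K,d,\delta$, for estimating the loss as well as for fitting the model (Corollary 2).

Section 2 reviews earlier work, and Section 3 motivates and defines the estimator. Section 4 states the results. Complete proofs are in the Appendix.

## 2 TOTAL VARIATION & INFERENCE

Let $\{x_i,y_i\}_{i=1}^n$ be i.i.d. from $p$, with covariate marginal $p^x$. Unless stated otherwise, $|\mathcal X|=K_x<\infty$ and $\mathcal Y$ is countable, with $K_y=|\mathcal Y|$. For a conditional distribution $f$, put

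$$
T_p(f)=\frac12\sum_{x,y}\big|p(x,y)-f(y|x)p^x(x)\big|
=1-\sum_{x,y}\min\{p(x,y),\,f(y|x)p^x(x)\}. \tag{1}
$$

For a model $\{f_\theta:\theta\in\Theta\}$ and $p_\theta(x,y)=f_\theta(y|x)p^x(x)$, the loss of interest is $T(\theta)=T_p(f_\theta)=\mathrm{TVD}(p,p_\theta)$. Constants $c,C>0$ may change between lines and are universal unless stated otherwise.

### 2.1 The plug-in loss

Knoblauch and Vomfell substitute the empirical distribution $\widehat p_n$ into (1). The argument for their Proposition 2 bounds the error by the cost of learning all of $p$, which is of order

$$
\sqrt{\{K_xK_y+\log(1/\delta)\}/n}. \tag{2}
$$

Their printed statement has $K_x+K_y$ in place of $K_xK_y$, but the product is needed. To see this, let $K_x=K_y=k$, let $p=p_\theta$ be uniform, and take $n=\lceil k^{3/2}\rceil$. The mass that $f_\theta\widehat p_n^{\,x}$ assigns to the support of $\widehat p_n$ has expectation at most $(1+n/k)/k\to0$. The plug-in loss thus tends to one, although $T(\theta)=0$ and $(K_x+K_y)/n\to0$. We therefore take (2) as the benchmark.

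### 2.2 Estimating a single distance

Without covariates, Jiao et al. (2018) show that the distance to one known distribution on $K$ points has worst-case minimax error $\sqrt{K/(n\log n)}$, provided $n\gtrsim K/\log K$ and $\log n\lesssim\log K$. The plug-in error is of order $\sqrt{K/n}$ for $n\gtrsim K$. They also treat two unknown distributions.

The closest concentration result is due to Hao and Orlitsky (2019). For additive Lipschitz functionals and $\log n\asymp\log K$, they obtain the optimal bias together with tails $\exp(-ct^2n^{1-2\lambda})$, for a fixed small $\lambda>0$. Han and Shiragur (2021) give related stable approximations. With a union bound, such results cover $M$ known distributions when $\log M\le K^{1-c}$. They do not identify the rate as a function of model complexity, and they do not treat infinite conditional models.

### 2.3 Minimum distance estimators

The dependence on $K$ disappears if one settles for a constant multiple of $\inf_\theta T(\theta)$. For finite models, the best factors are 3 within the model and 2 outside it (Yatracos, 1985; Bousquet et al., 2019; see Kale et al., 2026, for recent developments). Chan et al. (2014) show that any factor below 2 can require order $\sqrt K$ observations.

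A constant-factor guarantee does not ensure convergence to the TVD minimizer under misspecification. Our concern is the factor one. To our knowledge, its optimal rate as a function of $K$ and $d$ has not been determined before.

## 3 MOTIVATION

### 3.1 Which models?

Two numbers describe the model. The first is an upper bound $d\ge1$ on its pseudo-dimension, that is, on the VC dimension of the sets $\{(x,y,t):f_\theta(y|x)>t\}$, $\theta\in\Theta$. The second is any finite $K$ with

$$
K\ \ge\ \sup_{\theta}\sum_{x}\Big(\sum_y\sqrt{f_\theta(y|x)}\Big)^2. \tag{3}
$$

Necessarily $K\ge K_x$, and $K=K_xK_y$ is admissible whenever $\mathcal Y$ is finite.

Condition (3) also covers unbounded counts. If $f$ is a distribution on the integers with mean $\mu$ and variance $\sigma^2>0$, Cauchy–Schwarz with weights $1+(y-\mu)^2/\sigma^2$ gives $(\sum_y\sqrt{f(y)})^2\le2(1+\pi\sigma)$. A Poisson regression with means at most $\lambda$ therefore admits $K=2K_x(1+\pi\sqrt\lambda)$. Its pseudo-dimension is at most a constant times the number of regressors, since each constraint $f_\theta(y|x)>t$ is an intersection of at most two half-spaces in $\theta$.

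Neither $d$ nor $K$ places any restriction on $p$.

### 3.2 Estimating the TVD

The construction combines two classical facts. If $A\sim\mathrm{Poi}(a)$, then a $\mathrm{Gamma}(A+1,1)$ variable has the law of $|\sqrt a+Z|^2$, where $Z\sim N(0,I_2/2)$ in $\mathbb R^2\cong\mathbb C$. This is the Poisson mixture representation of the noncentral $\chi^2$ law, familiar also from quantum optics (Cahill and Glauber, 1969). Gaussian noise can in turn be partly removed by a deconvoluting kernel (Stefanski and Carroll, 1990). We thus deconvolve Gamma weights like those of the Bayesian bootstrap. The general strategy of estimating a smooth approximation without bias follows Lepski et al. (1999) and Cai and Low (2011).

Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$, supported in the unit disc, with $\chi(0)=1$. For $L\ge1$, let $\psi$ and $\kappa$ be the real radial Schwartz functions with Fourier transforms

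$$
\widehat\psi(\omega)=\chi(\omega/\sqrt L),\qquad \widehat\kappa(\omega)=e^{|\omega|^2/4}\chi(\omega/\sqrt L).
$$

Both integrate to one. With $G_k\sim\mathrm{Gamma}(k+1,1)$, define signed measures $Q_k$ on $[0,\infty)$ and a function $h$ by

$$
\int\phi\,dQ_k=\int\mathbb E\,\phi\big(|\sqrt{G_k}+v|^2\big)\,\kappa(v)\,dv,
$$

$$
h(k,l,u)=\iint\min(s,ut)\,(Q_k-Q_0)(ds)\,Q_l(dt).
$$

Draw $N\sim\mathrm{Poi}(n/2)$ and split the first $N$ observations into two groups by fair coin flips. Let $A_{xy}$ count the pair $(x,y)$ in the first group, and let $B_x$ count the covariate $x$ in the second. The estimator is

$$
\widehat T_L(\theta)=1-\frac4n\sum_{x,y}h\big(A_{xy},B_x,f_\theta(y|x)\big), \tag{4}
$$

clipped to $[0,1]$. If $N>n$, set it to zero.

Since $h(0,l,u)=0$, the sum has at most $n$ nonzero terms. Given $L$, the function $h$ does not depend on the model.

## 4 AN OPTIMAL ESTIMATE?

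Write $\mathcal N(K,D)=K/\log(e+K/D)+D$, so that $r_n=\min\{1,\sqrt{\mathcal N(K,D)/n}\}$.

### 4.1 Uniform Concentration Inequalities

**Proposition 1.** *Let the model have pseudo-dimension at most $d$ and satisfy (3). Let $n\ge1$, $\delta\in(0,1)$, $D=d+\log(1/\delta)$ and $L\ge1$. For every $p$, with probability at least $1-\delta$,*

$$
\sup_{\theta\in\Theta}\big|\widehat T_L(\theta)-T(\theta)\big|\le C\left(\sqrt{\frac K{nL}}+e^L\sqrt{\frac Dn}\right). \tag{5}
$$

*In particular, for $L=\max\{1,\frac14\log(K/D)\}$, the estimator $\widehat T=\widehat T_L$ has uniform error at most $Cr_n$ with probability at least $1-\delta$.*

*Proof sketch.* In expectation, (4) smooths the square roots of the cell intensities at scale $L^{-1/2}$. This produces the first term. Changing a count changes $u\mapsto h(k,l,u)$ by a function of controlled variation. Such a function is a signed mixture of threshold indicators, so a VC bound gives the second term with no logarithmic loss.

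For a general covariate space, choose a finite partition, and let $\bar x$ be a fixed representative of the cell containing $x$. Let $\bar p(\cdot|\bar x)$ be the law of $y$ given that cell, and put

$$
\Gamma=\mathbb E_{p^x}\mathrm{TVD}\big(p(\cdot|x),\bar p(\cdot|\bar x)\big)+\sup_\theta\mathbb E_{p^x}\mathrm{TVD}\big(f_\theta(\cdot|x),f_\theta(\cdot|\bar x)\big).
$$

**Proposition 2.** *Apply $\widehat T$ to $\{\bar x_i,y_i\}_{i=1}^n$, with (3) summed over the representatives. With probability at least $1-\delta$, its uniform error is at most $\Gamma+Cr_n$.*

*Suppose further that $\mathcal X=[0,1]^\ell$, that $\sup_{x,\theta}\sum_y\sqrt{f_\theta(y|x)}<\infty$, and that $p(\cdot|x)$ and all $f_\theta(\cdot|x)$ are $\alpha$-Hölder in TVD with a common constant, where $0<\alpha\le1$. If $D\le n^\sigma$ for a fixed $\sigma<\ell/(2\alpha+\ell)$, a regular partition gives uniform error $O((n\log n)^{-\alpha/(2\alpha+\ell)})$, whatever the covariate distribution.*

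Unlike Proposition 3 of Knoblauch and Vomfell, this requires no covariate density. The explicit rate does require the additional smoothness.

### 4.2 Convergence, robustness and consistency

**Corollary 1.** *In the setting of Proposition 1, let $\theta_n$ satisfy $\widehat T(\theta_n)\le\inf_\theta\widehat T(\theta)+r_n$.*

*(a) With probability at least $1-\delta$, $\ T(\theta_n)\le\inf_\theta T(\theta)+Cr_n$.*

*(b) If the data come from $(1-\varepsilon)p_{\underline\theta}+\varepsilon q$ with $q$ arbitrary, then with probability at least $1-\delta$,*

$$
\sup_\theta\big|\widehat T(\theta)-(1-\varepsilon)\mathrm{TVD}(p_{\underline\theta},p_\theta)\big|\le\varepsilon+Cr_n .
$$

*(c) With $\delta=(n+1)^{-2}$, $\widehat T\to T$ uniformly, almost surely. If $\inf_{\theta\notin U}T(\theta)>T(\theta^*)$ for every neighbourhood $U$ of $\theta^*$, then $\theta_n\to\theta^*$ almost surely.*

### 4.3 Lower bounds

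Now let $2\le K_y<\infty$ and $K=K_xK_y$. Write $\rho(f,g)=\frac1{2K_x}\sum_{x,y}|f(y|x)-g(y|x)|$.

A set $\mathcal G$ of $M\ge2$ conditional distributions is an *$\eta$-packing at scale $\gamma$* if its members satisfy

$$
g(y|x)=\frac{1+\gamma w^g_{xy}}{K_y},\qquad \frac1K\sum_{x,y}(w^g_{xy})^2\le1,\qquad \rho(g,g')\ge\eta\gamma\quad(g\ne g').
$$

**Proposition 3.** *For each $\eta\in(0,1]$ there are $c,\gamma_0>0$, depending only on $\eta$, with the following property. Let $\mathcal G$ be an $\eta$-packing of size $M$ at scale $0<\gamma\le\gamma_0$, and let $0<\delta\le1/8$. Let $\widehat f$ be a possibly randomized estimator whose values are arbitrary conditional distributions. If, for every $p$,*

$$
\mathbb P\Big(T_p(\widehat f)\le\min_{g\in\mathcal G}T_p(g)+\frac{\eta\gamma}{100}\Big)\ge1-\delta, \tag{6}
$$

*then*

$$
n\ge c\,\gamma^{-2}\,\mathcal N\big(K,\log(M/\delta)\big).
$$

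*The same bound holds for estimating all $T_p(g)$, $g\in\mathcal G$, to within $\eta\gamma/200$ with probability $1-\delta$.*

*Proof sketch.* For each $g$, we draw a random truth whose unnormalized masses nearly agree with $g$ in most cells. The remaining cells are chosen so that the law of the data barely depends on $g$. A good TVD fit must still be close to $g$, so Fano's inequality applies.

The use of nearly indistinguishable product priors follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). The priors here also carry a large atom at a prescribed location. This is what extends the argument to minimization and to arbitrary packings.

For a given model, let $\mathcal R_{\rm loss}$ be the infimum of the bounds on $\sup_\theta|\widetilde T(\theta)-T(\theta)|$ that some estimator $\widetilde T$ guarantees with probability $1-\delta$ under every $p$. Define $\mathcal R_{\rm fit}$ likewise for $T_p(\widehat f)-\inf_\theta T(\theta)$. The next result holds whether or not $\widehat f$ is required to lie in the model.

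**Corollary 2.** *Let $n\ge1$ and $0<\delta\le1/8$.*

*(a) For all $K_x\ge1$, $K_y\ge2$ and $1\le d\le K$, there is a model of pseudo-dimension at most $d$ with $\mathcal R_{\rm loss}\asymp\mathcal R_{\rm fit}\asymp r_n$. The constants are universal.*

*(b) Let $f_\theta(1|x)=F(z_x^\top\theta)$, $\theta\in\mathbb R^d$, be a Probit or logistic regression whose design has rank $d$ and satisfies, for some $\tau>0$,*

$$
\frac1{K_x}\sum_x|z_x^\top\theta|\ge\tau\Big(\frac1{K_x}\sum_x|z_x^\top\theta|^2\Big)^{1/2}\quad\text{for all }\theta. \tag{7}
$$

*Then $\mathcal R_{\rm loss}\asymp\mathcal R_{\rm fit}\asymp r_n$, with constants depending only on $\tau$.*

For these models, the sample size required by (2) can be reduced by an unbounded factor exactly when $D=o(K)$. The factor is of order $\log(K/D)$. For example, $D=K/\log K$ leaves a saving of order $\log\log K$.

As another example, take a Probit regression on $d$ binary covariates, so that $z_x$ ranges over $\{-1,1\}^d$. Khintchine's inequality gives (7). At fixed confidence, coming within a small $t$ of the minimal TVD takes order $2^d/(dt^2)$ observations, although the model has only $d$ parameters.

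## 5 CONCLUSION

Estimating a model's TVD loss and minimizing it have the same worst-case rate $r_n$, and the estimator (4) attains it. The results are statistical: the constants have not been optimized, and minimizing (4) remains a non-convex problem. The lower bounds concern finite spaces, and no optimality is claimed for the Hölder rate in Proposition 2.

## A Proofs

Throughout, $j=(x,y)$ denotes a cell and $f_j=f(y|x)$. Suprema over the model are measurable, because the quantities involved are continuous in $f$ on a subset of the separable space $\ell^1$.

### A.1 Proposition 1

Put $\Lambda=\int(1+|v|)^2|\kappa(v)|\,dv$. Every $Q_k$ has total variation norm at most $\Lambda$.

**Lemma 1.** *We have $\Lambda^2\le Ce^L$, and $\int|v|^i|\psi(v)|\,dv\le CL^{-i/2}$ for $i=0,1,2$. If $A\sim\mathrm{Poi}(a)$ and $\phi$ is continuous with at most linear growth, then*

$$
\mathbb E\int\phi\,dQ_A=\int\phi\big(|\sqrt a+v|^2\big)\psi(v)\,dv .
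$$

*Proof.* The bounds for $\psi$ follow by scaling. The derivatives of $\widehat\kappa$ up to order six are bounded by $CL^3e^{L/4}$ and are supported in a disc of area $\pi L$. Hence $(1+|v|^2)^3|\kappa(v)|\le CL^4e^{L/4}$, which gives $\Lambda\le Ce^{L/2}$.

Both $G_A$ and $|\sqrt a+Z|^2$ have Laplace transform $(1+\lambda)^{-1}e^{-a\lambda/(1+\lambda)}$. As $\kappa$ is radial, $\int\phi(|z+v|^2)\kappa(v)\,dv$ depends only on $|z|$. The left side of the identity therefore equals $\mathbb E\int\phi(|\sqrt a+Z+v|^2)\kappa(v)\,dv$. Finally, $Z$ has characteristic function $e^{-|\omega|^2/4}$, so its density convolved with $\kappa$ is $\psi$. ∎

For a Lipschitz function $\phi$ on $[0,1]$, write $V(\phi)=\int_0^1|\phi'|$. Each $h(k,l,\cdot)$ is Lipschitz and vanishes at zero. Define

$$
\Delta(l,l')=\frac{|l-l'|}{1+\max(l,l')}+\frac1{\sqrt{1+\max(l,l')}}\le2 .
$$

**Lemma 2.** *For all nonnegative integers $k,k',l,l'$ and all $u\in[0,1]$:*

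*(i) $V\big(h(k,l,\cdot)-h(k',l,\cdot)\big)\le\Lambda^2|k-k'|$;*

*(ii) $|h(k,l,u)-h(k,l',u)|\le2\Lambda^2u\,|l-l'|$;*

*(iii) $V\big(h(k,l,\cdot)-h(k,l',\cdot)\big)\le C\Lambda^2k\,\Delta(l,l')$.*

*Proof.* Realize the $G_k$ as partial sums of one sequence of standard exponentials, and put $S_k=|\sqrt{G_k}+v|^2$. Then

$$
\mathbb E|S_k-S_{k'}|\le|k-k'|+2|v|\sqrt{|k-k'|}\le(1+|v|)^2|k-k'|. \tag{8}
$$

The function $u\mapsto\min(s,ut)-\min(s',ut)$ is monotone and has variation at most $|s-s'|$. Integrating (8) against $|\kappa|$ and $|Q_l|$ gives (i). Likewise, (ii) follows from $|\min(s,ut)-\min(s,ut')|\le u|t-t'|$ and $\|Q_k-Q_0\|\le2\Lambda$.

For (iii), we may assume $k\ge1$ and $l<l'$. If $0<t<t'$, the function $u\mapsto\min(s,ut')-\min(s,ut)$ rises from zero to $s(1-t/t')$ and then falls to zero. In all cases, its variation is thus at most $2s|t-t'|/\max(t,t')$, with $0/0=0$.

Put $r=\sqrt{G_l}$ and $r'=\sqrt{G_{l'}}\ge r$. We claim that

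$$
\frac{|S_l-S_{l'}|}{\max(S_l,S_{l'})}\le\frac{4(r'-r)+2|v|}{r'}. \tag{9}
$$

If $|v|\le r'/2$, the left side is at most $2(r'-r)/|r'+v|\le4(r'-r)/r'$. Otherwise it is at most $1\le2|v|/r'$.

Moreover,

$$
\mathbb E(1-r/r')\le\mathbb E(1-G_l/G_{l'})=\frac{l'-l}{l'+1},\qquad \mathbb E(1/r')\le(\mathbb E\,G_{l'}^{-1})^{1/2}=\frac1{\sqrt{l'}}.
$$

So (9) has expectation at most $4(1+|v|)\Delta(l,l')$. Integrate against $|\kappa|$ and use $\int s\,|Q_k-Q_0|(ds)\le C\Lambda k$ to obtain (iii). ∎

**Lemma 3.** *Let $J_1,\dots,J_I$ be finite sets of cells. Let the $\phi_j$ be Lipschitz with $\phi_j(0)=0$, and put $V_i=\sum_{j\in J_i}V(\phi_j)$. For independent uniform signs $\sigma_i$,*

$$
\mathbb E\sup_\theta\Big|\sum_i\sigma_i\sum_{j\in J_i}\phi_j(f_{\theta,j})\Big|\le C\Big(d\sum_iV_i^2\Big)^{1/2}.
$$

*Proof.* Discard the indices with $V_i=0$. For each remaining $i$, draw $(j_i,t_i)\in J_i\times[0,1]$ with density $|\phi_j'(t)|/V_i$. Then

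$$
\sum_{j\in J_i}\phi_j(f_{\theta,j})=V_i\,\mathbb E\big[\operatorname{sign}\phi_{j_i}'(t_i)\,\mathbf 1\{f_{\theta,j_i}>t_i\}\big].
$$

By Jensen's inequality and the symmetry of the $\sigma_i$, it suffices to bound $\mathbb E\sup_\theta|\sum_i\sigma_iV_i\mathbf 1\{f_{\theta,j_i}>t_i\}|$ for fixed points $(j_i,t_i)$.

For every probability measure $\mu$ and $0<t<1$, a class of VC dimension at most $d$ has $L^2(\mu)$ covering number at most $(2/t)^{Cd}$ at radius $t$ (Vershynin, 2018, Theorem 8.3.18). Take $\mu$ with weights proportional to $V_i^2$ and apply Dudley's entropy integral. ∎

*Proof of Proposition 1.* Because of clipping, we may assume $K\le nL$ and $\log(4/\delta)\le n/6$. Extend the sample to an infinite sequence, so that the counts are defined for every $N$. With $m=n/4$, the variables $A_j\sim\mathrm{Poi}(a_j)$ and $B_x\sim\mathrm{Poi}(b_x)$ are all independent, where $a_j=mp(j)$ and $b_x=mp^x(x)$. Put

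$$
H_\theta(A,B)=\sum_jh(A_j,B_x,f_{\theta,j}).
$$

Lemma 2(i) gives $|h(k,l,u)|\le\Lambda^2k$, so expectations may be taken term by term.

*Step 1: bias.* Fix a cell and write $a,b,u$ for $a_j,b_x,f_{\theta,j}$. By Lemma 1, $\mathbb Eh(A_j,B_x,u)$ is the integral against $\psi(v)\psi(v')$ of

$$
\min\big(|\sqrt a+v|^2,\,u|\sqrt b+v'|^2\big)-\min\big(|v|^2,\,u|\sqrt b+v'|^2\big).
$$

Setting $v'=0$ changes this by at most $2u(2\sqrt b|v'|+|v'|^2)$. The map $r\mapsto\min(r^2,ub)$ is $2\sqrt{ub}$-Lipschitz, so then setting $v=0$ changes it by at most $4\sqrt{ub}|v|$. What remains is $\min(a,ub)$. Since $u\le\sqrt u$,

$$
|\mathbb Eh(A_j,B_x,u)-\min(a,ub)|\le C\big(\sqrt{ub/L}+u/L\big).
$$

By Cauchy–Schwarz and (3), $\sum_j\sqrt{f_{\theta,j}b_x}\le\sqrt{mK}$. Also $\sum_jf_{\theta,j}=K_x\le K$. Using (1) and $K\le nL$, we obtain

$$
\sup_\theta\big|1-\mathbb EH_\theta/m-T(\theta)\big|\le C\sqrt{K/(nL)}. \tag{10}
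$$

*Step 2: expected fluctuation.* Let $W=\sup_\theta|H_\theta-\mathbb EH_\theta|$, and let $(A',B')$ be an independent copy of $(A,B)$. Then

$$
\mathbb EW\le\mathbb E\sup_\theta|H_\theta(A,B)-H_\theta(A',B)|+\mathbb E\sup_\theta|H_\theta(A',B)-H_\theta(A',B')| .
$$

In the first term, exchanging $A_j$ and $A_j'$ preserves the joint law and reverses the sign of the $j$th summand. We may therefore insert independent signs. Only finitely many summands are nonzero. Lemma 3 with singleton sets, Lemma 2(i) and Jensen's inequality bound this term by

$$
C\Lambda^2\Big(d\sum_j\mathbb E(A_j-A'_j)^2\Big)^{1/2}=C\Lambda^2\sqrt{2dm}.
$$

In the second term, exchange $B_x$ and $B'_x$, and group the cells by $x$. Lemma 2(iii) gives $V_x\le C\Lambda^2\Delta(B_x,B'_x)\sum_yA'_{xy}$. Given $S=B_x+B'_x$, the mean of $(B_x-B'_x)^2$ is $S$, while $1+\max(B_x,B'_x)\ge(1+S)/2$. Hence

$$
\mathbb E\Delta(B_x,B_x')^2\le\min\big\{4,\ 12\,\mathbb E(1+S)^{-1}\big\}\le\min\{4,\ 6/b_x\}.
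$$

Since $\sum_yA'_{xy}\sim\mathrm{Poi}(b_x)$ is independent of $(B_x,B'_x)$,

$$
\mathbb EV_x^2\le C\Lambda^4(b_x+b_x^2)\min\{4,6/b_x\}\le C\Lambda^4b_x .
$$

Lemma 3 bounds the second term by $C\Lambda^2\sqrt{dm}$ as well. Thus $\mathbb EW\le C\Lambda^2\sqrt{dn}$.

*Step 3: concentration.* Adding one observation to either group changes $W$ by at most $2\Lambda^2$. This follows from Lemma 2(i), Lemma 2(ii) and $\sum_yf_\theta(y|x)=1$. Consequently, $\mathbb E[W|N]$ is $2\Lambda^2$-Lipschitz in $N$, and

$$
\mathbb E[W|N]\le\mathbb EW+2\Lambda^2\big(|N-n/2|+\sqrt n\big).
$$

By the Poisson Chernoff bound, with probability at least $1-\delta/2$,

$$
|N-n/2|\le\sqrt{\tfrac32n\log(4/\delta)}\le n/2 .
$$

For each such $N$, McDiarmid's inequality gives $W\le\mathbb E[W|N]+C\Lambda^2\sqrt{n\log(2/\delta)}$ with conditional probability at least $1-\delta/2$. So, with probability at least $1-\delta$, both $N\le n$ and $W\le Ce^L\sqrt{nD}$ hold. Together with (10), this proves (5).

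If $K\le e^4D$, the stated choice is $L=1$, and (5) is at most $C\sqrt{D/n}$. Otherwise, $e^L\sqrt D=e^{-L}\sqrt K\le\sqrt{K/L}$ and $L\asymp\log(e+K/D)$. The error is also at most one, so it is at most $Cr_n$ in both cases. ∎

### A.2 Proposition 2

*Proof.* The original loss is $\mathbb E_{p^x}\mathrm{TVD}(p(\cdot|x),f_\theta(\cdot|x))$. The loss for the binned data is $\mathbb E_{p^x}\mathrm{TVD}(\bar p(\cdot|\bar x),f_\theta(\cdot|\bar x))$. By the triangle inequality, they differ by at most $\Gamma$. Restricting the covariates cannot increase the pseudo-dimension, so Proposition 1 gives the first claim.

For the second, use $k^\ell$ equal cubes. Each $\bar p(\cdot|\bar x)$ is an average of $p(\cdot|x)$ over a cube, so convexity gives $\Gamma=O(k^{-\alpha})$. We may take $K\asymp k^\ell$. For $k=\lceil(n\log n)^{1/(2\alpha+\ell)}\rceil$, the condition on $D$ gives $\mathcal N(K,D)=O(k^\ell/\log n)$. Hence $r_n=O(k^{-\alpha})$. ∎

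### A.3 Corollary 1

*Proof.* Part (a) follows from $T(\theta_n)-\inf T\le r_n+2\sup|\widehat T-T|$.

For (b), the signed measure in (1) under the contaminated law is

$$
(1-\varepsilon)(p_{\underline\theta}-p_\theta)+\varepsilon(q-f_\theta q^x).
$$

Half the $\ell^1$ norm of the last term is at most $\varepsilon$. Now apply Proposition 1.

For (c), the failure probabilities are summable and $r_n\to0$. The Borel–Cantelli lemma gives uniform convergence, and hence $T(\theta_n)\to\inf T$. The separation condition then forces $\theta_n\to\theta^*$. ∎

### A.4 Proposition 3

Put $\epsilon=\eta/100$ and $\mathcal W=\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$. We first construct the priors for a single cell.

**Lemma 4.** *Let $0<\zeta\le\epsilon$. There are positive constants $\beta,C_0,R_0,\gamma_1$, depending only on $\epsilon$ and $\zeta$, with the following property. For $R\ge R_0$, $0<\gamma\le\gamma_1$ and $a_0=\beta^2/(\gamma R)^2$, there are random variables $\xi_w\ge-1/\gamma$, $w\in\mathcal W$, such that:*

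*(i) $\mathbb P(\xi_w=w)\ge1-\zeta$;*

*(ii) $|\mathbb E\xi_w|\le\zeta$, $\ \mathbb E\xi_w^2\le C_0$ and $|\xi_w|\le C_0R^4$;*

*(iii) the mixtures $P_w=\mathbb E\,\mathrm{Poi}(a_0(1+\gamma\xi_w))$ satisfy $\mathrm{KLD}(P_w\|P_{w'})\le e^{-R^2/20}$ for all $w,w'$, where KLD is the Kullback–Leibler divergence.*

*Proof.* Fix a real even Schwartz function $J$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. For $|v|\le1$ and $R\ge1$, set

$$
J_v(t)=e^{(v^2-t^2)/R^2}J(t-v)\,\mathbf 1\{|t|\le R^2\}.
$$

Let $\Pi$ be an entire function with values in $\mathbb C$ or $\ell^1$, satisfying $\|\Pi(z)\|\le(1+|z|)e^{2(\operatorname{Im}z)^2}$. We claim that

$$
\Big\|\Pi(v/R)-\int\Pi(t/R)J_v(t)\,dt\Big\|\le Ce^{-R^2/12}. \tag{11}
$$

To prove this, put $U(z)=e^{-z^2}\Pi(z)$. Shifting its Fourier integral to the line $\operatorname{Im}z=-\omega/6$ gives $\|\widehat U(\omega)\|\le C(1+|\omega|)e^{-\omega^2/12}$. By Fourier inversion,

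$$
\Big\|U(v/R)-\int U(t/R)J(t-v)\,dt\Big\|\le\int_{|\omega|>R}\|\widehat U(\omega)\|\,d\omega\le Ce^{-R^2/12}.
$$

Removing $|t|>R^2$ from the integral costs at most $C(1+R)e^{-R^2}$. Multiplying by $e^{v^2/R^2}\le e$ proves (11).

Differentiating in $v$ shows that $|J_v(t)-J_0(t)|\le C_2|v|(1+|t|)^{-6}$ for a universal $C_2\ge1$. Put

$$
\beta=\frac{\epsilon\zeta}{2C_2},\qquad \varphi(t)=\frac\zeta2(1+|t|)^{-6}\,\mathbf 1\{|t|\le R^2\}.
$$

For $|v|\le\beta/\epsilon$, define

$$
\mu_v=\mathrm{Dirac}_v+(\varphi+J_0-J_v)\,dt .
$$

The density here lies between $0$ and $2\varphi$. So $\mu_v$ is a positive measure with mass in $[1,1+\zeta/2]$. Let $\nu_v$ be its normalization. By (11),

$$
\Big\|\int\Pi(t/R)\,(\mu_v-\mu_0)(dt)\Big\|\le Ce^{-R^2/12}. \tag{12}
$$

We apply (12) twice. First take $\Pi(z)=z$. Since $\mu_0$ is symmetric, $|\int t\,d\nu_v|\le CRe^{-R^2/12}$. The bound on the density also gives $\int t^4\,d\nu_v\le C$.

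Next put $s=\sqrt{a_0}$ and take

$$
\Pi(z)=\Big(e^{-(s+z)^2}\frac{(s+z)^{2k}}{k!}\Big)_{k\ge0},\qquad \|\Pi(z)\|_1=e^{2(\operatorname{Im}z)^2}.
$$

Normalization at most doubles the $\ell^1$ error in (12). The laws $\int\mathrm{Poi}((s+t/R)^2)\,\nu_v(dt)$ are therefore within $Ce^{-R^2/12}$ of one another in $\ell^1$.

For $\gamma\le\epsilon$, set

$$
\xi(t)=\frac{2t}\beta+\frac{\gamma t^2}{\beta^2},\qquad v_w=\frac\beta\gamma\big(\sqrt{1+\gamma w}-1\big).
$$

Then $a_0(1+\gamma\xi(t))=(s+t/R)^2$, $\ \xi(v_w)=w$ and $|v_w|\le\beta/\epsilon$. Let $\xi_w=\xi(t)$, where

$$
t\sim\Big(1-\frac\zeta2\Big)\nu_{v_w}+\frac{\zeta}{2|\mathcal W|}\sum_{w'\in\mathcal W}\nu_{v_{w'}} .
$$

Property (i) holds because $(1-\zeta/2)/(1+\zeta/2)\ge1-\zeta$. The moment bounds give

$$
|\mathbb E\xi_w|\le CRe^{-R^2/12}/\beta+C\gamma/\beta^2,\qquad \mathbb E\xi_w^2\le C/\beta^4,\qquad|\xi_w|\le3R^4/\beta^2 .
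$$

This proves (ii) for large $R_0$ and small $\gamma_1$.

The common mixture component ensures $P_w\le(2|\mathcal W|/\zeta)P_{w'}$. Hence

$$
\mathrm{KLD}(P_w\|P_{w'})\le\chi^2(P_w\|P_{w'})\le\frac{2|\mathcal W|}\zeta\|P_w-P_{w'}\|_1\le\frac{C|\mathcal W|}\zeta e^{-R^2/12}.
$$

Enlarging $R_0$ gives (iii). ∎

*Proof of Proposition 3.* The last assertion follows from the first by minimizing the estimated loss over $\mathcal G$. So assume (6). In this proof, constants may depend on $\eta$, and $D=\log(M/\delta)\ge4\log2$.

We use the following form of Fano's inequality. If a decoder identifies $g$ with error at most $2\delta$ under each of the laws $\mathbb P_g$, $g\in\mathcal G$, then

$$
\max_{g,g'}\mathrm{KLD}(\mathbb P_g\|\mathbb P_{g'})\ge\frac34\log\frac{M-1}{2\delta}-\log2\ge\frac D8. \tag{13}
$$

Indeed, fix $g'$. Some $g\ne g'$ is returned with probability at most $2\delta/(M-1)$ under $\mathbb P_{g'}$, but with probability at least $3/4$ under $\mathbb P_g$. Apply the data processing inequality to this event.

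For a nonnegative array $a$, write $a_x=\sum_ya_{xy}$ and

$$
\Phi(f,a)=\sum_j|a_j-f_ja_x|.
$$

For every conditional distribution $f$, this is 2-Lipschitz in $a$ with respect to $\ell^1$. If $p=a/\|a\|_1$, then $T_p(f)=\Phi(f,a)/(2\|a\|_1)$.

Given $g$, abbreviate $w=w^g$. If $|w_j|\le1/\epsilon$, let $\widetilde w_j\in\mathcal W$ be $w_j$ rounded towards zero. Otherwise let $\widetilde w_j=0$. Since $|w_j-\widetilde w_j|\le\epsilon(1+w_j^2)$,

$$
\frac1K\sum_j|w_j-\widetilde w_j|\le2\epsilon. \tag{14}
$$

*Step 1: the term $D$.* Take $\gamma_0\le\epsilon/2$, and let $p^g(j)$ be proportional to $1+\gamma\widetilde w_j$. These probabilities are at least $1/(3K)$ and within $C\gamma/K$ of $1/K$. Thus $\mathrm{KLD}(p^g\|p^{g'})\le C\gamma^2$.

By (14), $\|p^g-g/K_x\|_1\le4\epsilon\gamma$. Hence $|T_{p^g}(f)-\rho(f,g)|\le4\epsilon\gamma$ for every $f$. The event in (6) therefore implies $\rho(\widehat f,g)\le9\epsilon\gamma<\eta\gamma/2$, so the member of $\mathcal G$ nearest to $\widehat f$ is $g$. Now (13) gives $n\ge cD/\gamma^2$.

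This proves the proposition when $K\le C_1D$, for any fixed $C_1$. It remains to prove $n\ge cK/(\gamma^2\log(K/D))$ when $K/D>C_1$, where $C_1$ may be taken as large as needed.

*Step 2: the random truth.* Let $C_*$ be the constant $C_0$ of Lemma 4 for $\zeta=\epsilon$, and put $K_0=\lceil C_*/\epsilon^3\rceil$. Apply the lemma with $R^2=40\log(K/D)$ and

$$
\zeta=\epsilon\ \text{ if }K_y\ge K_0,\qquad\zeta=\epsilon/K_0\ \text{ if }K_y<K_0 .
$$

In both cases, all constants depend only on $\eta$.

Given $g$, draw the $\xi_j$ independently with the laws of $\xi_{\widetilde w_j}$. Put $a_j=a_0(1+\gamma\xi_j)$, and draw conditionally independent counts $A_j\sim\mathrm{Poi}(a_j)$. Write $m=Ka_0$ and $b=K_ya_0$. The marginal laws $\mathbb P_g$ of $A$ satisfy

$$
\mathrm{KLD}(\mathbb P_g\|\mathbb P_{g'})\le Ke^{-R^2/20}=D^2/K<D/8. \tag{15}
$$

Suppose for contradiction that $n\le m/4$. If $\sum_jA_j\ge n$, put the counted observations in random order and compute $\widehat f$ from the first $n$. Given $a$ and the total count, these are i.i.d. from $a/\|a\|_1$. If $\sum_jA_j<n$, let $\widehat f$ be a fixed conditional distribution.

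*Step 3: the mean loss identifies $g$.* Put $\bar\xi_x=K_y^{-1}\sum_y\xi_{xy}$, so that $a_x=b(1+\gamma\bar\xi_x)$. Let $e_x=K_y^{-1}\sum_y|w_{xy}-\widetilde w_{xy}|$, and define

$$
E_j=\{\xi_j=\widetilde w_j,\ \ |\bar\xi_x|\le2\epsilon+e_x\}.
$$

We have $\mathbb P(E_j^c)\le2\epsilon$. If $K_y\ge K_0$, this follows from Lemma 4(i) and Chebyshev's inequality, since $|\mathbb E\bar\xi_x|\le\epsilon$ and $\operatorname{Var}\bar\xi_x\le\epsilon^3$. If $K_y<K_0$, the entire row equals $\widetilde w$ with probability at least $1-\epsilon$. On that event $|\bar\xi_x|\le e_x$, because $\sum_yw_{xy}=0$.

For any fixed $f$, the triangle inequality gives

$$
|a_j-f_ja_x|-|a_j-g_ja_x|\ge|f_j-g_j|\,a_x(1-2\cdot\mathbf 1_{E_j^c})-2|a_j-g_ja_x|\mathbf 1_{E_j}.
$$

For small $\gamma_0$,

$$
\mathbb E\big[a_x(1-2\cdot\mathbf 1_{E_j^c})\big]\ge b\big(1-4\epsilon-\gamma\sqrt{C_0}\big)\ge b/2 .
$$

On $E_j$,

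$$
|a_j-g_ja_x|\le a_0\gamma|w_j-\widetilde w_j|+g_jb\gamma(2\epsilon+e_x).
$$

By (14), these last bounds sum to at most $6\epsilon m\gamma$. Consequently,

$$
\Psi(f):=\mathbb E[\Phi(f,a)-\Phi(g,a)]\ge m\,\rho(f,g)-12\epsilon m\gamma. \tag{16}
$$

*Step 4: decoupling.* Inequality (16) concerns a fixed $f$, whereas $\widehat f$ depends on $a$ through the data. We therefore construct a nearby copy of $a$ that is independent of the data.

Fix a cell. Let $\nu$ be the law of $\xi_j$, let $P$ be the law of $A_j$, and put $\pi_\xi=\mathrm{Poi}(a_0(1+\gamma\xi))$. The Hellinger bound for Poisson laws gives

$$
\|\pi_\xi-\pi_0\|_1\le2\sqrt{a_0}\,\big|\sqrt{1+\gamma\xi}-1\big|\le2\beta|\xi|/R .
$$

Given $A_j$, couple the posterior of $\xi_j$ maximally with $\nu$. This produces $\xi_j'\sim\nu$, independent of $A_j$, with

$$
\mathbb E|\xi_j-\xi_j'|\le\sum_kP(k)\int|\xi|\,\Big|\frac{\pi_\xi(k)}{P(k)}-1\Big|\,\nu(d\xi)=\int|\xi|\,\|\pi_\xi-P\|_1\,\nu(d\xi)\le\frac{4\beta C_0}R .
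$$

For large $C_1$, this is at most $\epsilon/2$. Perform the coupling independently in each cell, and put $a_j'=a_0(1+\gamma\xi_j')$. Then $a'$ has the law of $a$ and is independent of $\widehat f$.

*Step 5: decoding.* Consider the four events

$$
\|a-a'\|_1\le\epsilon m\gamma,\qquad \frac m2\le\|a\|_1\le\frac{3m}2,\qquad\sum_jA_j\ge n,
$$

$$
\Phi(\widehat f,a')-\Phi(g,a')\ge\Psi(\widehat f)-\epsilon m\gamma .
$$

Since $|\xi_j|,|\xi_j'|\le C_0R^4$, Hoeffding's inequality shows that the first two fail with total probability at most $3e^{-cK/R^8}$. On the second event, the third fails with conditional probability at most $e^{-m/16}$, and $m\ge\beta^2K/R^2$. McDiarmid's inequality, applied conditionally on $\widehat f$ with differences $8a_0\gamma C_0R^4$, shows that the fourth fails with probability at most $e^{-cK/R^8}$. As $R^8=(40\log(K/D))^4$, for large $C_1$ the total is at most

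$$
5e^{-cK/R^8}\le e^{-D}\le\delta .
$$

With probability at least $1-2\delta$, all four events hold together with the event in (6). By (16) and the Lipschitz property of $\Phi$, we then have

$$
m\,\rho(\widehat f,g)-17\epsilon m\gamma\le\Phi(\widehat f,a)-\Phi(g,a)\le2\|a\|_1\epsilon\gamma\le3\epsilon m\gamma .
$$

So $\rho(\widehat f,g)\le20\epsilon\gamma<\eta\gamma/2$, and the nearest member of $\mathcal G$ is $g$. Hence (13) applies, contradicting (15). Therefore

$$
n>\frac m4=\frac{\beta^2K}{160\,\gamma^2\log(K/D)} .
$$

Together with Step 1, this proves the proposition. ∎

### A.5 Corollary 2

*Proof.* The upper bounds are Proposition 1 and Corollary 1(a).

For the lower bounds, it suffices to find $\eta$-packings in the model with $\log M\ge d/24$ at every scale $\gamma\le\gamma_2$, for fixed $\eta$ and $\gamma_2$. Indeed, $\mathcal N$ is increasing in its second argument, and $\mathcal N(K,D/24)\ge\mathcal N(K,D)/24$. Proposition 3 with $\gamma=c'r_n$, for a small enough $c'$, then rules out errors of $\eta\gamma/200$ or less.

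(a) Form $P=K_x\lfloor K_y/2\rfloor\ge K/3$ disjoint pairs of cells, with both cells of a pair sharing the same $x$. Put $d'=\min(d,P)\ge d/3$, and select $d'$ disjoint groups of $\lfloor P/d'\rfloor$ pairs. For $\theta\in[-1,1]^{d'}$, give each pair in group $i$ the conditional probabilities $(1\pm\theta_i)/K_y$. Give all other cells $1/K_y$. This model is affine in $\theta$, so its pseudo-dimension is at most $d'$.

The Varshamov–Gilbert bound provides $M\ge\max\{2,e^{d'/8}\}$ points of $\{-\gamma,\gamma\}^{d'}$ that differ pairwise in at least $d'/4$ coordinates. The corresponding members have $|w_j|\le1$ and pairwise distances

$$
\rho\ge\frac{\gamma\,d'\lfloor P/d'\rfloor}{2K}\ge\frac\gamma{12}.
$$

(b) Each nontrivial constraint $f_\theta(y|x)>t$ is a half-space in $\theta$, so the pseudo-dimension is at most $d$. Let $\|\theta\|^2=K_x^{-1}\sum_x|z_x^\top\theta|^2$. By a volume argument, the ball $\|\theta\|\le\gamma$ contains $2^d$ points at pairwise distance at least $\gamma/2$.

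Both links satisfy $F(0)=1/2$, $|F'|\le1/2$, $F'(0)\ge1/4$ and $|F''|\le1$. The first two properties give $|w_{xy}|\le|z_x^\top\theta|/\gamma$, so $K^{-1}\sum_jw_j^2\le1$. For distinct points of the packing, Taylor's theorem and (7) give

$$
\rho(f_\theta,f_{\theta'})\ge\frac{\tau\gamma}8-\gamma^2\ge\frac{\tau\gamma}{16}\qquad\text{whenever }\gamma\le\frac\tau{16}.
$$

These are the required packings, with $\eta=\gamma_2=\tau/16$. ∎
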